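# RaPD: Randomly Projected Descent for PEFT with Exact Memory and Rank Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient fine-tuning presumes that an update which is cheap to store is also cheap to find. We determine exactly when this holds, over all black-box algorithms, for smooth strongly convex losses with condition number $\kappa$ that may couple the modules arbitrarily. For every compact class of updates, we give a rate–distortion formula for the memory per module that training requires. Above this value a constant number of gradient queries suffices. Below it, every algorithm needs a number exponential in the number of modules. A similar dichotomy holds for every adapter family, and it is decided by one geometric constant.

For LoRA the thresholds are explicit and already appear in a single layer. If the optimal update has total rank $r$, a rank budget of $r$ suffices when $\kappa<3+2\sqrt2$. For larger $\kappa$, the critical budget is
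$$\frac{(\kappa+1)^4}{16\kappa(\kappa-1)^2}\,r ,$$
and any larger budget is enough for a simple randomized pruning rule. Finding a rank-$r$ update of a $d\times d$ layer takes $\widetilde\Theta(d\min\{\kappa r,d\})$ bits, or else exponentially many queries. Thus even a rank-one update can require the memory of full fine-tuning, up to a logarithm.

## 1 Introduction

Parameter-efficient fine-tuning (PEFT) adapts a pretrained model through an update with a short description. LoRA [1] uses low-rank updates. Adaptive methods such as AdaLoRA [2] and the AdaPaD method of Su, Liao and Kyrillidis [3] also learn how to divide a total rank budget $B$ among the modules. The budget itself remains an input. How large must it be?

The theory in [3] treats one least-squares layer. There the problem reduces to a singular value decomposition, and the rank of the solution is budget enough. Nonquadratic losses and interactions between layers are left open. For such losses, published guarantees inflate the rank by a factor of order $\kappa$ or $\kappa^2$. They do not tell us whether a better optimizer or a different adapter could avoid this cost.

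**Key insight: training must be able to represent an average of solutions.** Partway through training, an algorithm knows only a distribution of possible minimizers. Let $K$ be its mean and $v$ its variance. The mean can be much more complex than any single minimizer. We show that the algorithm must be able to query within squared distance $cv$ of $K$, where
$$c:=\frac{4\kappa}{(\kappa-1)^2}. \tag{1}$$
If it cannot, the loss may look exactly like a quadratic centered at $K$ and reveal nothing more. If it always can, a minimax argument gives a random projection under which gradient descent contracts. The same constant $c$ governs both directions.

**Contributions.**

- **C1. The exact memory threshold** (Theorem 1), for every compact class of updates.
- **C2. The exact conditioning threshold** (Theorem 2), for every adapter family. Proposition 3 evaluates it for fixed-rank LoRA.
- **C3. Explicit laws for LoRA.** Algorithm 2 allocates a shared budget across modules and converges globally at a linear rate. Its budget is asymptotically optimal among all algorithms, including the constant (Theorem 4). No other parameterization removes the factor $\kappa$ in memory (Theorem 5).

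**Related work.**

*Rank overparameterization.* Kim, Kim and Ryu [4] study the LoRA landscape for general losses. Spurious local minima disappear when $B/r>(\kappa-1)^2/4$ for semidefinite factorizations [5], and when $B/r>(\kappa-1)^2$ for LoRA [6]. Iterative hard thresholding uses a ratio of order $\kappa^2$ [7, 8].

The closest upper bound is due to Liu and Barber [9]. They reach $B/r>2\kappa-1$ and show that this is optimal among deterministic thresholding maps for their problem. See also [10]. The results in [7, 9, 10] need only restricted curvature and do not assume a low-rank minimizer. Our upper bounds use stronger assumptions, and our lower bounds hold despite them.

*Lower bounds.* Lin, Mirrokni and Woodruff [11] rule out a sparsity ratio $\kappa^{1-\gamma}$ for polynomial-time sparse least squares, assuming a Small-Set Expansion hypothesis. Our bounds concern queries and are unconditional. Our memory model comes from [12]. The lower bounds in [13, 14] treat unstructured nonsmooth problems and are polynomial in the dimension. Rate thresholds for quantized gradients [15] limit communication, while we limit the stored state.

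*Techniques.* Hiding a direction by concentration is standard in oracle complexity [16]. The difficulty of querying outside a hypothesis class appears in Angluin's work on equivalence queries [17]. We also use smooth convex interpolation [18, 19], ideas from noisy source coding [20, 21], channel simulation [22] and the $k$-support norm [23]. Our geometric constant resembles Michael's paraconvexity [24]. ATOMO [25] samples singular components and rescales them to remove bias. Our rule does not rescale, and its probabilities have the form of ridge leverage scores [26].

## 2 Background and Problem Setup

**Fine-Tuning as Optimization.** An update $W=(W_1,\dots,W_M)$ has one block per module, and $f(W)$ is the loss. Norms are Euclidean (Frobenius), and $\log$ has base two.

An algorithm makes $T$ adaptive queries and returns $\widehat W$. It may use unlimited computation and a read-only random seed. In our upper bounds a query at $W$ returns $\nabla f(W)$. In our lower bounds it may return the germ of $f$ at $W$, and hence the value and all derivatives.

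**Adapter-Limited vs. Memory-Limited Training.** We study two restrictions separately.

- An algorithm is *confined to a set* if all its queries and its output lie in that set. Its memory is unlimited.
- An algorithm *uses $s$ bits* if each query, and the output, is a function of the round number, the seed and an $s$-bit state. The initial state is fixed. The next state is any function of these three and of the oracle's answer. Queries may be arbitrary points.

The *total rank* of $W$ is $\sum_i\operatorname{rank}(W_i)$. LoRA with any optimizer is confined to the updates of total rank at most $B$. So are AdaLoRA and AdaPaD, if $B$ counts all components held at once, including reserves.

**Two Measures of Difficulty.** Let $\mathcal S$ be the class of possible optimal updates for one module. An *admissible pair* is a pair of random vectors $(K,W)$ with $W\in\mathcal S$ and $\mathbb E[W\mid K]=K$. Write $v=\mathbb E\|W-K\|^2$. Shannon's rate–distortion function of $K$ is
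$$R_K(D)=\inf\{I(K;A):\mathbb E\|A-K\|^2\le D\}.$$
For compact $\mathcal S$ and $\varepsilon>0$, define the *training rate*
$$\rho^\star(\mathcal S,\kappa,\varepsilon):=\sup_{(K,W)\text{ admissible}}R_K\big(\max\{cv,\ \varepsilon-v\}\big). \tag{2}$$
Pairs with $v=0$ give the cost of storing the answer to accuracy $\varepsilon$. The other pairs account for the cost of finding it.

For a closed adapter family $\mathcal A\supseteq\mathcal S$, define the *averaging defect*
$$\chi(\mathcal S,\mathcal A):=\sup_W\frac{\operatorname{dist}(\mathbb EW,\mathcal A)^2}{\mathbb E\|W-\mathbb EW\|^2}. \tag{3}$$
Here $W$ ranges over nonconstant, finitely supported random elements of $\mathcal S$. Since $\mathcal S\subseteq\mathcal A$, we have $\chi\le1$.

### 2.1 Assumptions

**Assumption 1 (Curvature).** The loss $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu,L$ are known and $\kappa=L/\mu>1$.

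**Assumption 2 (Structured Minimizer).** The unconstrained minimizer $W^\star$ lies in $\mathcal S^M$, where $\mathcal S$ has at least two points. In Theorems 4 and 5 we assume instead that $W^\star$ has total rank at most $r$.

A loss satisfying both assumptions is called *valid*. We assume no spectral gap and no separability across modules.

## 3 RaPD: The Algorithm

**Base Algorithm: Randomly Projected Descent.** All our upper bounds use the following template.

> **Algorithm 1: RaPD**
>
> **Require:** starting point $W^{(0)}$, random maps $\mathsf P_1,\dots,\mathsf P_T$
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. $\quad Z\gets W^{(t-1)}-\frac{2}{L+\mu}\nabla f(W^{(t-1)})$
> 3. $\quad W^{(t)}\gets\mathsf P_t(Z)$, with fresh randomness
> 4. **return** $W^{(T)}$

Line 2 divides the squared distance to $W^\star$ by at least $1+c$. It therefore suffices that line 3 multiply it by less than $1+c$, whatever $W^\star$ is.

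**Dynamic Rank Discovery.** For a shared rank budget the projection is explicit. For $\tau\ge1$ put
$$g(\tau):=\big(\sqrt\tau-\sqrt{\tau-1}\big)^2\le1/\tau .$$

> **Algorithm 2: Randomized Pruning under a Shared Budget**
>
> **Require:** $Z=(Z_1,\dots,Z_M)$, integer budget $B$, ratio $\tau\ge1$
>
> 1. Compute the SVD of each module, and pool the nonzero components as $Z=\sum_j\sigma_ju_jv_j^\top$.
> 2. If there are at most $B$ components, **return** $Z$.
> 3. Set $p_j=\min\{1,\ (1+g(\tau))\,\sigma_j^2/(\sigma_j^2+\nu)\}$, with $\nu>0$ chosen so that $\sum_jp_j=B$.
> 4. Draw a set $J$ of exactly $B$ indices with $\Pr(j\in J)=p_j$.
> 5. **return** $\sum_{j\in J}\sigma_ju_jv_j^\top$.

The value $\nu$ exists by continuity. For line 4 we use systematic sampling. Lay half-open intervals of lengths $p_j$ end to end, draw $U$ uniformly from $[0,1)$, and keep the intervals that meet $U+\mathbb Z$.

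The SVDs run in parallel, and the modules exchange only singular values. The rank allocation is redrawn in every round, so no early choice is permanent.

## 4 Theoretical Guarantees

**Scope.** Theorems 1 and 2 treat arbitrary update classes and many modules. Theorems 4 and 5 treat low rank and are nonasymptotic. All proofs are in Appendix B.

**Main Memory Result.** The training rate separates a constant number of queries from an exponential number.

**Theorem 1 (Exact Memory Threshold).** *Fix a compact $\mathcal S$, $\kappa>1$ and $\varepsilon,\rho>0$. Let $\rho^\star$ be given by (2).*

*(a) Suppose $\rho>\rho^\star$. There is a $T$, independent of $M$, such that for all large $M$ an instance of Algorithm 1 uses at most $\rho M$ bits and $T$ queries, and satisfies*
$$\|\widehat W-W^\star\|^2\le\varepsilon M$$
*with probability $1-o(1)$ as $M\to\infty$, uniformly over valid losses.*

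*(b) Suppose $\rho<\rho^\star$. There is a $\gamma>0$ such that the following holds for all large $M$. Every algorithm with at most $\rho M$ bits and $e^{\gamma M}$ queries has a valid loss on which*
$$\|\widehat W-W^\star\|^2>\varepsilon M$$
*with probability at least $1-e^{-\gamma M}$.*

*Remark 1 (Binary weights).* For $\mathcal S=\{0,1\}$, $\varepsilon\le1/6$ and $\kappa\ge6$, formula (2) gives $\rho^\star=\frac12\log\kappa+O(1)$. A one-bit weight thus needs about $\frac12\log\kappa$ bits during training.

**Adapter Families.** A second dichotomy holds when the queries are restricted instead of the memory.

**Theorem 2 (Exact Conditioning Threshold).** *Let $\mathcal A\supseteq\mathcal S$ be closed, and let $\chi=\chi(\mathcal S,\mathcal A)$.*

*(a) If $\chi<c$, an instance of Algorithm 1 confined to $\mathcal A^M$ converges linearly. For every $M$, valid loss and $W^{(0)}\in\mathcal A^M$,*
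$$\mathbb E\|W^{(T)}-W^\star\|^2\le\Big(\frac{1+\chi}{1+c}\Big)^T\|W^{(0)}-W^\star\|^2 .$$

*(b) If $\chi>c$, there are $\gamma,\varepsilon_0>0$, independent of $M$, with the following property. Every $T$-query algorithm confined to $\mathcal A^M$ has a valid loss on which $\|\widehat W-W^\star\|^2\ge\varepsilon_0M$ with probability at least $1-2(T+2)e^{-\gamma M}$.*

We have $c>1$ exactly when $\kappa<3+2\sqrt2$. In that range, every closed adapter family that contains the solution can be trained with $O(\log(1/\varepsilon))$ queries, however nonconvex it is.

**Proposition 3 (Defect of Low-Rank Adapters).** *Let $\mathcal S$ and $\mathcal A$ be the $m\times d$ matrices of rank at most $r$ and at most $B$, where $1\le r\le B<N:=\min\{m,d\}$. Then*
$$\chi=\max_{B<k\le N}\frac{r(k-B)}{k(k-r)} .$$

For example, $B=r$ gives $\chi=r/(r+1)$. Rank-one LoRA on many layers therefore has critical condition number $5+2\sqrt6$.

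**Shared Rank Budget.** Define
$$\tau^\star(\kappa):=\begin{cases}1,&\kappa\le3+2\sqrt2,\\[3pt] \dfrac{(1+c)^2}{4c}=\dfrac{(\kappa+1)^4}{16\kappa(\kappa-1)^2},&\kappa>3+2\sqrt2.\end{cases}$$

**Theorem 4 (Critical Rank Budget).**

*(a) Run Algorithm 1 from zero, with Algorithm 2 as its projection. If $W^\star$ has total rank at most $B/\tau$, then*
$$\mathbb E\|W^{(T)}-W^\star\|^2\le q^T\|W^\star\|^2,\qquad q=\frac{1+g(\tau)}{1+c}.$$
*We have $q<1$ if $\tau>\tau^\star(\kappa)$, and also if $\tau=1$ and $\kappa<3+2\sqrt2$.*

*(b) Let $\alpha\in(0,1)$, $1\le r\le B$ and $B+1\le(1-\alpha)\tau^\star(\kappa)\,r$. Suppose some module has both dimensions at least $2B$. Every $T$-query algorithm confined to total rank $B$ has a valid loss with $\|W^\star\|=1$ on which $\|\widehat W-W^\star\|^2\ge\sqrt\alpha/2$ with probability at least*
$$1-2(T+1)\exp\big(-2^{-15}\alpha^3\,r(r+\sqrt B)\big).$$

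The transition is sharp for fixed $\kappa$ as $r\to\infty$. It is also sharp for fixed $r$ as $\kappa\to\infty$, where $\tau^\star\sim\kappa/16$.

Part (a) identifies the rank of each module. Let $\sigma$ be the smallest nonzero singular value of $W^\star$. By the inequalities of Markov and Weyl, with probability at least $1-4q^T\|W^\star\|^2/\sigma^2$, every $W_i^{(T)}$ has exactly $\operatorname{rank}(W_i^\star)$ singular values above $\sigma/2$.

*Table 1: Sufficient budget ratios $B/r$. The assumptions differ, as described in Section 1.*

| Method | Ratio | At $\kappa=100$ |
|---|---|---|
| LoRA landscape [6] | $(\kappa-1)^2$ | 9801 |
| Semidefinite factorization [5] | $(\kappa-1)^2/4$ | 2450.25 |
| Optimal thresholding map [9] | $2\kappa-1$ | 199 |
| **RaPD (Theorem 4)** | $\tau^\star(\kappa)$ | **6.64** |

**Memory for Low-Rank Updates.** An algorithm could evade Theorem 4(b) by querying high-rank updates that have short descriptions. The factor $\kappa$ then reappears in its memory.

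**Theorem 5 (Memory of Low-Rank Fine-Tuning).** *Consider one $d\times d$ module, with $\operatorname{rank}(W^\star)\le r$ and $\|W^\star\|\le1$. Let $d\ge2r$, $\kappa\ge100$ and $0<\varepsilon<1/2$, and put $k=\min\{d,\lfloor\kappa r/33\rfloor\}$.*

*(a) An algorithm with $O(dk\log(\kappa/\varepsilon))$ bits and $O(\kappa\log(1/\varepsilon))$ queries achieves $\mathbb E\|\widehat W-W^\star\|^2\le\varepsilon$.*

*(b) Every $T$-query algorithm with at most $dk/16$ bits has a valid loss on which $\|\widehat W-W^\star\|^2\ge1/2$ with probability at least*
$$1-3(T+1)\exp\big(-2^{-15}\,r(r+\sqrt k)\big).$$

*(c) The class $\mathcal S$ of these matrices has training rate $dk/16-1\le\rho^\star\le O(dk\log(\kappa/\varepsilon))$.*

For $r=1$ and $\kappa\ge33d$, the answer fits in $O(d)$ bits at constant accuracy. Finding it requires $d^2/16$ bits or $e^{\Omega(\sqrt d)}$ queries.

## 5 Discussion and Conclusion

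The cost of finding a structured update is the cost of approximating averages of such updates, to a relative squared error of $4\kappa/(\kappa-1)^2$. This principle gives the exact memory threshold for every compact update class and the exact conditioning threshold for every adapter family. For LoRA it gives a budget of about $\kappa r/16$, which no rank schedule or importance score can lower in the worst case.

**Limitations and future work.** The upper bounds require global strong convexity, which neural network losses generally lack. The lower bounds carry over to any larger class of losses, but they are worst-case and black-box. The hard losses are not quadratic, and the memory needed for quadratic losses remains open here.

As in [12], memory is measured between queries. The projections in Theorems 1(a) and 2(a) need not be efficiently computable. Algorithm 2 is efficient, although it forms a full SVD temporarily. We do not treat the boundary cases $\rho=\rho^\star$ and $\chi=c$, and we report no experiments.

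## Appendix A: Background Results

We use the Eckart–Young theorem, the inequalities of Hoeffding and McDiarmid, and the following facts.

**(F1) Gradient step** [27, Theorem 2.1.15]. Under Assumption 1, the point $Z=W-\frac2{L+\mu}\nabla f(W)$ satisfies
$$\|Z-W^\star\|^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\|W-W^\star\|^2=\frac{\|W-W^\star\|^2}{1+c}.$$

**(F2) Rate–distortion** [28, Chapter 10]. For bounded $K$, the function $R_K$ is finite, nonincreasing and convex on $(0,\infty)$, and hence continuous. If $K_1,\dots,K_M$ are independent copies of $K$ and a finite set $\mathcal Q$ satisfies $\mathbb E\operatorname{dist}((K_i)_i,\mathcal Q)^2\le DM$, then $\log|\mathcal Q|\ge MR_K(D)$.

**(F3) Types** [29, Chapter 2]. The *type* of a sequence is its empirical distribution. Let $z,a\in\mathcal N^M$, with $\mathcal N$ finite, have a joint type of mutual information $I$. A uniformly random sequence of the same type as $a$ has that joint type with $z$ with probability at least $(M+1)^{-|\mathcal N|^2}2^{-MI}$.

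**(F4) Minimax** [30]. Let $X$ be compact and convex, and let $Y$ be convex. If $\phi$ is affine in each variable and continuous in the first, then $\min_X\sup_Y\phi=\sup_Y\min_X\phi$.

**(F5) Selection** [31, Theorem 18.18]. A Borel subset of a product of Polish spaces with nonempty compact sections admits a Borel selection.

**(F6) Nets** [32, Lemma 3.1, with the norm discretized separately]. For $\zeta\le1/2$, the $d\times d$ matrices of rank at most $B$ and norm at most one have a $\zeta$-net of log-cardinality $O(d\min\{B,d\}\log(1/\zeta))$.

## Appendix B: Complete Proofs

### B.1 Supporting Lemmas

Throughout, $\Delta=W^\star-K$ and $f_K(W)=\frac{L+\mu}4\|W-K\|^2$.

**Lemma 6 (Decoy).** *For any points $K$ and $W^\star$, some $f$ satisfying Assumption 1 has minimizer $W^\star$ and equals $f_K$ on the open set*
$$\Omega=\Big\{K+X:\ \|X\|^2-c\|\Delta\|^2>\tfrac{4\kappa}{\kappa-1}|\langle X,\Delta\rangle|\Big\}.$$

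*Proof.* Translate so that $K=0$, and put $\lambda=L-\mu$. Index the points of $\Omega\cup\{\Delta\}$ as $x_i$. Set $a_i=\lambda/2$ on $\Omega$ and $a_i=-\mu$ at $\Delta$. Prescribe the gradient $p_i=a_ix_i$ and the value $F_i=a_i\|x_i\|^2/2$.

*Step 1 (Interpolation inequalities).* Let
$$s_{ij}=F_i-F_j-\langle p_j,x_i-x_j\rangle-\|p_i-p_j\|^2/(2\lambda).$$
Expanding gives
$$2\lambda s_{ij}=a_i(\lambda-a_i)\|x_i\|^2+a_j(\lambda-a_j)\|x_j\|^2-2a_j(\lambda-a_i)\langle x_i,x_j\rangle .$$
For two points of $\Omega$ this equals $\lambda^2\|x_i-x_j\|^2/4$. For $X\in\Omega$ and $\Delta$, in either order, it is at least
$$\tfrac{\lambda^2}4\|X\|^2-\mu L\|\Delta\|^2-\lambda L|\langle X,\Delta\rangle|.$$
This is positive, because $4\mu L/\lambda^2=c$ and $4L/\lambda=4\kappa/(\kappa-1)$. Hence all $s_{ij}\ge0$.

*Step 2 (Extension, as in [18, 19]).* Define
$$h(p)=\sup_j\big\{\langle p,x_j\rangle-F_j+\|p-p_j\|^2/(2\lambda)\big\}.$$
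At $p=p_i$, the $i$-th term exceeds the $j$-th by $s_{ji}\ge0$. Thus $h(p_i)=\langle p_i,x_i\rangle-F_i$ and $x_i\in\partial h(p_i)$.

The function $h$ is proper, closed and $1/\lambda$-strongly convex. Its conjugate $F$ is therefore convex with $\lambda$-Lipschitz gradient, and it satisfies $F(x_i)=F_i$ and $\nabla F(x_i)=p_i$. The loss $f=F+\frac\mu2\|\cdot\|^2$ satisfies Assumption 1, equals $f_K$ on $\Omega$, and has $\nabla f(\Delta)=0$. ∎

**Lemma 7 (Hiding).** *Let $(K,W^\star)$ be random and independent of the seed. Fix $b>0$, $v_0\in\mathbb R$, $\alpha\in(0,1)$ and $0<\theta<\alpha\frac{\kappa-1}{4\kappa}$. Suppose that, for every value of $K$ and every unit vector $G$,*
$$\Pr\big(|\langle G,\Delta\rangle|>\theta b\mid K\big)\le\beta .$$
*Let $\mathcal Q$ be a set, depending only on the seed, that contains all possible queries and outputs of a $T$-query algorithm. Define the event*
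$$\mathcal E=\big\{\operatorname{dist}(K,\mathcal Q)\ge b,\ \ v_0\le\|\Delta\|^2\le(1-\alpha)b^2/c\big\}.$$
*Then some fixed loss satisfying Assumption 1, whose minimizer is a value of $W^\star$, gives*
$$\Pr\big(\|\widehat W-W^\star\|^2\ge v_0+(1-2\theta)b^2\big)\ge\Pr(\mathcal E)-(T+1)\beta .$$
*When $\kappa>5$, one may take $\theta=\alpha/5$.*

*Proof.* Run the algorithm on $f_K$. Write its queries and output as $K+X_1,\dots,K+X_{T+1}$. These points depend only on $K$ and the seed.

By a union bound, with probability at least $\Pr(\mathcal E)-(T+1)\beta$, the event $\mathcal E$ holds and
$$|\langle X_t,\Delta\rangle|\le\theta b\|X_t\|\le\theta\|X_t\|^2\quad\text{for all }t.$$
On $\mathcal E$ we also have $\|X_t\|^2-c\|\Delta\|^2\ge\alpha\|X_t\|^2$. Hence every $K+X_t$ lies in $\Omega$.

Since $\Omega$ is open, induction on $t$ shows that the algorithm has the same run on the loss of Lemma 6. Its squared error is then
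$$\|X_{T+1}-\Delta\|^2\ge(1-2\theta)b^2+v_0.$$
Averaging over $(K,W^\star)$ gives a fixed pair for which the probability over the seed is at least as large. ∎

**Lemma 8 (Many Modules).** *Let $(K_i,W_i^\star)_{i\le M}$ be independent copies of a bounded admissible pair. Let $D>cv$ and $\eta>0$. There is a $\gamma>0$, independent of $M$, such that every $T$-query algorithm has a valid loss on which $\|\widehat W-W^\star\|^2\ge(D+v-\eta)M$ with probability at least*
$$\Pr\big(\operatorname{dist}(K,\mathcal Q)^2\ge DM\big)-2(T+2)e^{-\gamma M}.$$

*Proof.* Apply Lemma 7 with $b^2=DM$ and $v_0=(v-\eta/2)M$. Choose $\alpha$ with $(1-\alpha)D>cv$, and then an allowed $\theta$ with $2\theta D\le\eta/2$.

Suppose $\|\Delta_i\|\le C$. Given $K$, the terms $\langle G_i,\Delta_i\rangle$ are independent, centered and bounded by $C\|G_i\|$. Hoeffding's inequality gives $\beta\le2\exp(-\theta^2DM/(2C^2))$. Applied to $\sum_i\|\Delta_i\|^2$, which has mean $vM$, it also shows that the bounds on $\|\Delta\|^2$ in $\mathcal E$ fail with probability at most $2e^{-\gamma M}$, for small enough $\gamma$. ∎

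**Lemma 9 (Pruning).** *Let $A$ be the output of Algorithm 2 on $Z$. For every $W$ of total rank at most $B/\tau$,*
$$\mathbb E\|A-W\|^2\le(1+g(\tau))\|Z-W\|^2 .$$

*Proof.* We may assume that $Z$ has more than $B$ components. Let $r$ be the total rank of $W$, and write $g=g(\tau)$. Since $(1+g)^2=4g\tau$, every real $p$ satisfies
$$g(\tau-p)-p(1-p)=\Big(p-\frac{1+g}2\Big)^2\ge0. \tag{4}$$

Put $w_j=(1+g-p_j)\sigma_j^2$. The definition of $p_j$ gives $w_j\ge\nu p_j$, with equality if $p_j<1$. With $H=\sum_j(1+g-p_j)\sigma_ju_jv_j^\top$, we have
$$\mathbb E\|A-W\|^2-(1+g)\|Z-W\|^2=-\sum_jw_j+2\langle H,W\rangle-g\|W\|^2 .$$

View updates as block-diagonal matrices, and let $I$ index the $r$ largest singular values of $H$. By Eckart–Young, the last two terms sum to at most $g^{-1}\sum_{j\in I}(1+g-p_j)w_j$. The whole expression is therefore at most
$$\sum_{j\in I}\frac{(1-p_j)w_j}{g}-\sum_{j\notin I}w_j .$$
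By (4), $(1-p_j)w_j=\nu p_j(1-p_j)\le\nu g(\tau-p_j)$. So the last display is at most
$$\nu\sum_{j\in I}(\tau-p_j)-\nu\sum_{j\notin I}p_j=\nu(r\tau-B)\le0. \qquad∎$$

### B.2 Proof of Theorem 1

Rescale so that $\mathcal C=\operatorname{conv}\mathcal S$ has diameter at most one. Write $D(v)=\max\{cv,\varepsilon-v\}$, and note that
$$D(v)\ge D_0:=\frac{c\varepsilon}{1+c}.$$

**Part (a).** Fix $\rho^\star<\rho_1<\rho_2<\rho_3<\rho$.

*Step 1 (Uniform slack).* Rounding to a finite net of $\mathcal C$ shows that $R_K(D_0/2)\le H_0$, for a constant $H_0$ independent of the pair. Choose $\theta\in(0,1)$ with $\rho^\star+\theta H_0<\rho_1$, and put $\eta=\theta D_0/2$. Then
$$D(v)-\eta\ge(1-\theta)D(v)+\theta D_0/2.$$
By monotonicity and convexity, every admissible pair satisfies
$$R_K(D(v)-\eta)<\rho_1. \tag{5}$$

Let $\zeta=\eta/(10+4c)$, and let $\mathcal N\subset\mathcal C$ be a finite $\zeta$-net. Rounding a point of $\mathcal C$ to $\mathcal N$ changes its squared distance to any point of $\mathcal C$ by at most $2\zeta$.

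*Step 2 (One channel for all minimizers).* Fix $e'>0$ and a law $P$ for a random element $Z$ of $\mathcal N$. Consider the following game.

- The first player picks a channel from $Z$ to $A\in\mathcal N$ with $I(Z;A)\le\rho_1$. These channels form a compact convex set.
- The second player picks a finitely supported channel from $Z$ to $W\in\mathcal S$ with $\mathbb E\|Z-W\|^2\le e'$. These form a convex set, which we may assume nonempty.
- The payoff is $\mathbb E\|A-W\|^2$, with $A$ and $W$ independent given $Z$.

Given the second player's choice, put $K=\mathbb E[W\mid Z]$. The pair $(K,W)$ is admissible, and $v\le e'$. Take a channel from $K$ provided by (5), project its output onto $\mathcal C$, and round to $\mathcal N$. By data processing, $I(Z;A)\le\rho_1$. Since $W-K$ is centered given $(Z,A)$,
$$\mathbb E\|A-W\|^2=v+\mathbb E\|A-K\|^2\le\max\{(1+c)e',\varepsilon\}-\eta+2\zeta. \tag{6}$$
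By (F4), a single channel $\Lambda$, depending only on $P$ and $e'$, achieves the bound in (6) against every choice of the second player.

*Step 3 (Storing a sample of the channel).* Let $z\in\mathcal N^M$ have type $P$, and suppose $\|z-W^\star\|^2\le e'M$. Draw $A_i\sim\Lambda(\cdot\mid z_i)$ independently. The joint type of $(z,W^\star)$ is a legal choice for the second player. By (6) and Hoeffding's inequality, with probability at least $1-e^{-2\zeta^2M}$,
$$\|A-W^\star\|^2\le\big(\max\{(1+c)e',\varepsilon\}-\eta+3\zeta\big)M. \tag{7}$$

We store such a sample by the method of [22]. For each round and each type, the seed supplies a list of $\lceil2^{\rho_3M}\rceil$ independent uniform sequences of that type. In the list for the type of $A$, find the first sequence $A'$ having the same joint type with $z$ as $A$. Store its type and its index. This takes $\rho_3M+O(\log M)\le\rho M$ bits.

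Each entry of the joint type of $(z,A)$ has variance at most $1/M$, and mutual information is uniformly continuous on the finite simplex. The joint type therefore has mutual information at most $\rho_2$ with probability $1-o(1)$, uniformly in $z$. By (F3), $A'$ exists with probability $1-o(1)$.

Given the joint type and the existence of $A'$, both $A$ and $A'$ are uniform on the same set of sequences. Thus $A'$ also satisfies (7) with probability $1-o(1)$.

*Step 4 (Iteration).* Start at a fixed point of $\mathcal S^M$. Set $e_0=1$ and $e_{t+1}=\max\{e_t,\varepsilon\}-\eta/2$.

Suppose $\|W^{(t)}-W^\star\|^2\le e_tM$. Take a gradient step, project each module onto $\mathcal C$, and round to $\mathcal N$. By (F1), the result $z$ satisfies $\|z-W^\star\|^2\le e'M$ with $e'=e_t/(1+c)+2\zeta$.

Let $W^{(t+1)}$ be the sequence $A'$ of Step 3. With probability $1-o(1)$, its squared error per module is at most
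$$\max\{e_t,\varepsilon\}-\eta+(5+2c)\zeta=e_{t+1}.$$
For $T=\lceil2/\eta\rceil$ we have $e_T\le\varepsilon$. A union bound over the $T$ rounds proves (a).

**Part (b).** Choose an admissible pair with $\rho<R_K(D(v))$. By continuity, there are $D(v)<D<D'$ and $\rho'$ with $\rho<\rho'<R_K(D')$. Draw $M$ independent copies of the pair.

Fix the seed. The set $\mathcal Q$ of possible queries and outputs has at most $(T+1)2^{\rho M}$ elements. This is at most $2^{\rho'M}$ when $T\le e^{\gamma M}$, $\gamma$ is small and $M$ is large.

Let $\mathcal Q'$ be the projection of $\mathcal Q$ onto $\mathcal C^M$, so that $\operatorname{dist}(K,\mathcal Q)\ge\operatorname{dist}(K,\mathcal Q')$. By (F2), $\mathbb E\operatorname{dist}(K,\mathcal Q')^2>D'M$. Changing one $K_i$ changes this squared distance by at most one. McDiarmid's inequality gives
$$\Pr\big(\operatorname{dist}(K,\mathcal Q)^2<DM\big)\le e^{-2(D'-D)^2M}.$$
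Apply Lemma 8 with $\eta<D-D(v)$. We have $D>cv$ and $D+v-\eta>\varepsilon$. Decreasing $\gamma$ if necessary proves (b). ∎

*Proof of Remark 1.* Take $K$ uniform on $[0,1]$ and $W\sim\mathrm{Bernoulli}(K)$, so that $v=1/6$. The Shannon lower bound [28] gives $\rho^\star\ge-\frac12\log(2\pi ec/6)$.

For the upper bound, write any $K$ as $\sin^2\phi$ with $\phi\in[0,\pi/2]$. Round $\phi$ toward the nearer endpoint, on a grid of spacing $\sqrt c/2$ anchored there. The resulting $A$ takes $O(1/\sqrt c)$ values and satisfies $(A-K)^2\le cK(1-K)$. Since $v=\mathbb E[K(1-K)]$ and $c=\Theta(1/\kappa)$, the claim follows. ∎

### B.3 Proof of Theorem 2

**Part (a).** Fix a point $Z$ of one module. We construct a law $\pi$ on $\mathcal A$ such that
$$\mathbb E_{A\sim\pi}\|A-W\|^2\le(1+\chi)\|Z-W\|^2\quad\text{for all }W\in\mathcal S. \tag{8}$$

First let $\mathcal S_0\subset\mathcal S$ be finite. The points of $\mathcal A$ nearest to points of $\operatorname{conv}\mathcal S_0$ lie in a compact set $\mathcal A_0\subset\mathcal A$. For a random $W\in\mathcal S_0$ with mean $K$ and variance $v$, let $A\in\mathcal A_0$ be nearest to $K$. Then
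$$\mathbb E\|A-W\|^2=\|A-K\|^2+v\le(1+\chi)v\le(1+\chi)\,\mathbb E\|Z-W\|^2 .$$
By (F4), some law on $\mathcal A_0$ satisfies (8) for all $W\in\mathcal S_0$.

For each $W$, the laws satisfying its inequality form a tight and weakly closed set, which is therefore compact. The finite intersection property gives (8). The set of pairs $(Z,\pi)$ satisfying (8) is closed and has compact sections. By (F5), $\pi$ can be chosen measurably in $Z$.

Apply this projection to each module. Summing (8) over the modules and using (F1) proves (a).

**Part (b).** Choose a finitely supported $W$ whose mean $K$ and variance $v$ satisfy $D:=\operatorname{dist}(K,\mathcal A)^2>cv$. With $K$ constant, this is a bounded admissible pair. Every point of $\mathcal Q=\mathcal A^M$ is at squared distance at least $DM$ from $(K,\dots,K)$. Lemma 8 with $\eta=v$ gives the claim with $\varepsilon_0=D$. ∎

### B.4 Proof of Proposition 3

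Let $\bar\chi$ be the stated maximum. Take $W$ to be a diagonal $0/1$ matrix supported on a uniformly random $r$-subset of $k$ fixed positions. Its variance is $r-r^2/k$, and its mean is at squared distance $(k-B)r^2/k^2$ from $\mathcal A$. Thus $\chi\ge\bar\chi$.

Conversely, let $W\in\mathcal S$ have variance $v$ and mean $K=\sum_i\sigma_iu_iv_i^\top$, with $\sigma_1\ge\dots\ge\sigma_N$. We may assume that $\operatorname{rank}K>B$. Choose $\lambda>0$ so that the numbers $p_i=\min\{1,\sigma_i/\lambda\}$ sum to $r$. The number $j$ of singular values above $\lambda$ is less than $r$.

Put $G=\sum_i\max\{\sigma_i,\lambda\}u_iv_i^\top$. The squares of its $r$ largest singular values sum to
$$Q=\sum_{i\le j}\sigma_i^2+(r-j)\lambda^2=\langle G,K\rangle .$$
Eckart–Young gives $\|W\|^2\ge2\langle G,W\rangle-Q$, so $\mathbb E\|W\|^2\ge Q$. Therefore
$$v\ge\lambda^2(r-\|p\|^2),\qquad\operatorname{dist}(K,\mathcal A)^2=\lambda^2\sum_{i>B}p_i^2 .$$

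It remains to show that $\sum_{i>B}p_i^2+\bar\chi\|p\|^2\le\bar\chi r$ on the polytope
$$\Big\{1\ge p_1\ge\dots\ge p_N\ge0,\ \ \sum_ip_i=r\Big\}.$$
By convexity it suffices to check the vertices. The polytope is a hyperplane section of a simplex, so its vertices lie on edges of that simplex. Each vertex thus consists of $j$ ones, then $k-j$ copies of $x=(r-j)/(k-j)$, then zeros, for some $j\le r\le k$ with $j<k$.

If $k\le B$, the inequality follows from $\|p\|^2\le r$. Otherwise $\sum_{i>B}p_i^2=(k-B)x^2$ and $r-\|p\|^2=(k-r)x$, and it follows from $x\le r/k$. ∎

### B.5 Proof of Theorem 4

**Part (a).** Combine Lemma 9 with (F1). The function $g$ decreases strictly from $g(1)=1$. When $c\le1$, it equals $c$ at $(1+c)^2/(4c)$. This gives the stated conditions for $q<1$.

**Part (b).** The hypotheses imply $\tau^\star>1/(1-\alpha)$, so $\kappa>3+2\sqrt2>5$ and $c<1$. Put $p=(1+c)/2$. Then $\tau^\star=p^2/c$ and $p-c=1-p$. Moreover,
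$$\alpha\le1-\frac1{\tau^\star}=\Big(\frac{1-c}{1+c}\Big)^2,$$
which gives $1-p\ge\sqrt\alpha/2$.

Let $k=\lceil B/p\rceil$. Then $B<k\le2B$ and $1-B/k\ge1-p$. Also $k\le(B+1)/p\le(1-\alpha)rp/c$, so
$$\frac kr-1\le(1-\alpha)\frac{1-p}{c}. \tag{9}$$

Let $\Pi$ be a uniformly random rank-$r$ orthogonal projector on $\mathbb R^k$. Inside a $k\times k$ block of the large module, with zeros elsewhere, set
$$W^\star=\Pi/\sqrt r,\qquad K=\mathbb EW^\star=(\sqrt r/k)I_k .$$
Then $\|W^\star\|=1$ and $\|\Delta\|^2=1-r/k\ge\sqrt\alpha/2$.

By Eckart–Young, every update of total rank at most $B$ is at squared distance at least $b^2:=r(k-B)/k^2$ from $K$. By (9),
$$\frac{b^2}{\|\Delta\|^2}=\frac{1-B/k}{k/r-1}\ge\frac c{1-\alpha}.$$
So the event $\mathcal E$ of Lemma 7 always holds, with $v_0=\sqrt\alpha/2$.

Take $\theta=\alpha/5$. Then
$$\theta b\sqrt r=\frac\alpha5\sqrt{1-B/k}\;\frac r{\sqrt k}\ge\frac{\alpha^{5/4}}8\cdot\frac r{\sqrt k}.$$
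Lemma 10 below gives $\beta\le2\exp(-2^{-12}\alpha^{5/2}r(r+\sqrt k))$. Lemma 7 finishes the proof. ∎

### B.6 Proof of Theorem 5

**Part (a).** Use Algorithm 2 with $\tau=\kappa$ and $B=\lceil\kappa r\rceil$. Since $g(\kappa)\le1/\kappa$,
$$q\le\frac{(\kappa-1)^2}{\kappa(\kappa+1)}\le(1-1/\kappa)^2.$$
After each pruning step, project onto the unit ball. Then round to the net of (F6) with $\zeta=\sqrt\varepsilon/(2\kappa)$, and store the index.

The root mean square error satisfies $e_{t+1}\le(1-1/\kappa)e_t+\zeta$, with $e_0\le1$. Hence $e_T\le\sqrt\varepsilon$ for $T=\lceil\kappa\ln(2/\sqrt\varepsilon)\rceil$. The memory bound follows because $\min\{B,d\}=O(k)$.

**Part (b).** Note that $2r\le k\le d$. Let $U$ be a uniformly random $d\times k$ matrix with orthonormal columns. Independently, let $\Pi$ be a uniformly random rank-$r$ projector on $\mathbb R^k$. Padding with zero columns, set
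$$W^\star=U\Pi/\sqrt r,\qquad K=(\sqrt r/k)\,U,\qquad b=\tfrac12\|K\|=\tfrac12\sqrt{r/k}.$$
Then $\|\Delta\|^2=1-r/k\in[\frac12,1]$. For $\kappa\ge100$,
$$c\le\frac{33}{8\kappa}\le\frac r{8k}=\frac{b^2}2. \tag{10}$$

A fixed point within distance $b$ of $K$ makes an angle of at most $30^\circ$ with $K$. Lemma 11 with $y^2=3k/4$ therefore gives
$$\Pr(\|A-K\|\le b)\le e^{-dk/8}\quad\text{for every fixed }A. \tag{11}$$

Apply Lemma 7 with $\alpha=v_0=1/2$ and $\theta=1/10$. Given the seed, $|\mathcal Q|\le(T+1)2^{dk/16}$. By (10), (11) and a union bound,
$$\Pr(\mathcal E)\ge1-(T+1)e^{-dk/16}.$$
Given $K$, the matrix $U$ is fixed, and $\theta b\sqrt r=r/(20\sqrt k)$. Lemma 10 gives $\beta\le2\exp(-r(r+\sqrt k)/25600)$. Since $dk\ge r(r+\sqrt k)$, the claim follows.

**Part (c).** The pair in (b) is admissible, and $v\ge1/2>\varepsilon$. Thus $\max\{cv,\varepsilon-v\}\le b^2/2$ by (10). Any $A$ with this distortion has $\Pr(\|A-K\|\le b)\ge1/2$, by Markov's inequality. Under the product of the marginals, the same event has probability at most $e^{-dk/8}$, by (11). Data processing gives $I(K;A)\ge dk/16-1$.

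For the upper bound, take any admissible pair. Apply Algorithm 2 to $Z=K$ with the parameters of (a), and call the output $A$. Averaging Lemma 9 over the pair gives
$$\mathbb E\|A-K\|^2+v\le(1+1/\kappa)v.$$
So $\mathbb E\|A-K\|^2\le cv/4$, and $\|A\|\le1$.

Round $A$ to a net of radius $\sqrt{D_0}/2$, where $D_0=c\varepsilon/(1+c)\ge\varepsilon/\kappa$. By the triangle inequality, the distortion is at most $\max\{cv,\varepsilon-v\}$. The mutual information is at most the log-cardinality of the net, which (F6) bounds as claimed. ∎

### B.7 Auxiliary Lemmas

Both lemmas use the polar decomposition $\Gamma=U(\Gamma^\top\Gamma)^{1/2}$ of a standard Gaussian matrix with at least as many rows as columns. The factor $U$ is uniformly distributed and independent of $\Gamma^\top\Gamma$.

**Lemma 10 (Random Projectors).** *Let $\Pi$ be a uniformly random rank-$r$ orthogonal projector on $\mathbb R^k$. For $\|G\|\le1$ and $0<\zeta\le1$,*
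$$\Pr\Big(|\langle G,\Pi-\mathbb E\Pi\rangle|>\frac{\zeta r}{\sqrt k}\Big)\le2\exp\Big(-\frac{\zeta^2r(r+\sqrt k)}{64}\Big).$$

*Proof.* By symmetry of $\Pi$ and rotation invariance, we may take $G$ diagonal. Put $u=\zeta r/\sqrt k$. The entries with $|G_{ii}|>2/u$ have absolute sum at most $u/2$, so they contribute at most $u/2$. Set them to zero, and let $Y$ be the remaining inner product. Now $|G_{ii}|\le h:=\min\{1,2/u\}$.

Let $\Pi$ project onto the range of a $k\times r$ Gaussian matrix $\Gamma$. Then $\mathbb E[\Gamma\Gamma^\top\mid\Pi]=k\Pi$. A standard normal $\xi$ satisfies $\mathbb Ee^{a(\xi^2-1)}\le e^{2a^2}$ for $|a|\le1/4$. By Jensen's inequality, for $|s|\le k/(4h)$,
$$\mathbb Ee^{sY}\le\mathbb E\exp\Big(\frac sk\sum_{i,j}G_{ii}(\Gamma_{ij}^2-1)\Big)\le e^{2rs^2/k^2}.$$
The Chernoff bound gives
$$\Pr(|Y|>u/2)\le2\exp\Big(-\min\Big\{\frac{k^2u^2}{32r},\frac{ku}{16h}\Big\}\Big).$$
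The first term of the minimum is $\zeta^2rk/32$. The second is $\max\{\zeta r\sqrt k/16,\ \zeta^2r^2/32\}$. Both are at least $\zeta^2\max\{r^2,r\sqrt k\}/32$, which proves the claim. ∎

**Lemma 11 (Random Frames).** *Let $U$ be a uniformly random $d\times k$ matrix with orthonormal columns. For $\|G\|\le1$ and $y>0$,*
$$\Pr(\langle G,U\rangle\ge y)\le e^{-dy^2/6}.$$

*Proof.* Let $U$ be the polar factor of a $d\times k$ Gaussian matrix $\Gamma$, and put $\Sigma=\Gamma^\top\Gamma$. By invariance, $\mathbb E[\Gamma\mid U]=aU$ with $a=\mathbb E\operatorname{tr}\Sigma^{1/2}/k$.

We have $\mathbb E\operatorname{tr}\Sigma=dk$ and $\mathbb E\operatorname{tr}\Sigma^2=dk(d+k+1)\le3d^2k$. Hölder's inequality gives
$$\mathbb E\operatorname{tr}\Sigma\le(\mathbb E\operatorname{tr}\Sigma^{1/2})^{2/3}(\mathbb E\operatorname{tr}\Sigma^2)^{1/3},$$
so $a^2\ge d/3$. By Jensen's inequality,
$$\mathbb Ee^{s\langle G,U\rangle}\le\mathbb Ee^{(s/a)\langle G,\Gamma\rangle}\le e^{3s^2/(2d)}.$$
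The Chernoff bound with $s=dy/3$ completes the proof. ∎
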